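# Hiding an Unknown Source for a Lifetime: Optimal Online Mechanisms for Distribution Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution privacy limits what an attacker can learn about the distribution behind obfuscated data. Existing guarantees either weaken with every release or rely on exact knowledge of the distributions to be hidden. We show that both drawbacks can be avoided at no long-run cost in utility. For every $\varepsilon>0$, we construct a zero-delay local mechanism whose *entire infinite output* has pure $\varepsilon$-distribution privacy against *all* hidden Markov sources with a given number of states. On almost every such source, its quality loss is at most that of any prescribed perfectly private mechanism that is told the source. For closed classes with positive transition matrices, we prove that the whole privacy–utility tradeoff at $\varepsilon>0$ is the same whether or not the source is known. Finally, we show that the same goal is unattainable at $\varepsilon=0$, even for Markov chains, and at every $\varepsilon$ if the number of states is unbounded.

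**Keywords:** distribution privacy · location traces · hidden Markov model · causal optimal transport · dummy data

## 1 Introduction

*Distribution privacy* (DistP), introduced by Kawamoto and Murakami [1], is differential privacy for the distribution from which a datum is drawn. It is meant to stop a service provider from inferring user attributes, such as gender or residence area, from obfuscated data. The guarantees in [1], including that of the *tupling mechanism*, which hides a query among dummies, concern one release and add up under composition. A provider, however, typically observes the same user for years.

As a running example, consider a user of a location based service (LBS). Her locations $X_1,X_2,\dots$ follow a Markov or hidden Markov law $\lambda$ that reflects her habits. Her device does not know $\lambda$, and must send a query $Y_t$ as soon as it sees $X_t$. To keep her attributes hidden for good, we need

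$$\Pr[(Y_1,Y_2,\dots)\in\mathcal E\mid\lambda]\le e^{\varepsilon}\Pr[(Y_1,Y_2,\dots)\in\mathcal E\mid\lambda']$$

for all events $\mathcal E$ and all possible habits $\lambda,\lambda'$, while $Y_t$ remains useful as a proxy for $X_t$.

Existing techniques do not give this. When a fixed mechanism is applied to each location, any difference in output frequencies is eventually detected. The *coupling mechanism* [2] removes the difference by transporting each input distribution to a common target, but it must be told that distribution, and an inexact estimate can leak at every release. The estimation error after $t$ steps is of order $t^{-1/2}$. Neither these errors nor their squares are summable, so composition yields no finite bound.

Nevertheless, the requirement can be met, with the same long-run loss as if the device knew $\lambda$. We arrange that the error caused by estimation always lies in one public linear space of small dimension. We then mix in a few dummies whose *distribution is itself secret and random* along that space. However many outputs the attacker sees, he learns at most the sum of the error and the secret. Privacy is therefore spent once per estimate instead of once per release, and these costs are summable.

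**Our contributions.**

- We introduce the *masking mechanism*. It provides $(\varepsilon,0)$-DistP over an infinite horizon for all hidden Markov sources of a given size, with no mixing or stationarity assumption. On every *regular* source, it matches any given perfectly private mechanism that knows the source (Theorem 1). Almost all hidden Markov sources are regular, as are all irreducible aperiodic chains within the class of Markov chains.
- We show that a fixed number of dummy locations per query, independent of $\varepsilon$ and of time, hides a user's habits forever (Corollary 1).
- For closed classes with positive transition matrices, we prove that knowing the source does not improve the tradeoff at any $(\varepsilon,\delta)$ with $\varepsilon>0$ (Theorem 2).
- We prove that both $\varepsilon>0$ and the bound on the number of states are necessary (Theorems 3 and 4).

The privacy guarantees hold at every time. The utility guarantees are asymptotic, and we make no claim of computational efficiency. The proofs are in the Appendix.

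## 2 Preliminaries

This section fixes the notation and the models of sources and mechanisms.

### 2.1 Notations

Let $\mathcal X,\mathcal Y$ be finite sets with at least two elements. We write $\mathbb D\Omega$ for the set of distributions over $\Omega$, and $\|\cdot\|$ for the $\ell_1$ norm. For measures, $P\approx_\varepsilon Q$ means $e^{-\varepsilon}Q\le P\le e^{\varepsilon}Q$. This relation is preserved by mixtures and by randomized post-processing.

A *source* is a law $\lambda\in\mathbb D(\mathcal X^{\mathbb N})$. We write $\lambda^m$ for the law of its first $m$ symbols, and $p^{\otimes N}$ for the law of $N$ independent samples of $p$.

We use Auerbach's lemma [6], with the dual functionals extended by the Hahn–Banach theorem.

**Fact 1.** Every $d$-dimensional subspace $V\subseteq\mathbb R^\Omega$, with $\Omega$ finite, has a basis $v_1,\dots,v_d$ with $\|v_i\|=1$, and functions $\phi_i:\Omega\to[-1,1]$, such that $v=\sum_i\langle\phi_i,v\rangle v_i$ for all $v\in V$.

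### 2.2 Hidden Markov Sources

Fix a number $S$ of hidden states. A *parameter* $\theta=(T,E)$ consists of stochastic matrices of sizes $S\times S$ and $S\times|\mathcal X|$. Together with an initial law $\sigma$, it defines a source $\lambda_{\sigma,\theta}$ by

$$H_1\sim\sigma,\qquad H_{t+1}\sim T(H_t,\cdot),\qquad X_t\sim E(H_t,\cdot).$$

Markov chains are the case $S=|\mathcal X|$, $E=I$. We call $\theta$ *primitive* if some power of $T$ has only positive entries. In that case $T$ has a unique stationary law $\pi_\theta$, and we put $\lambda_\theta=\lambda_{\pi_\theta,\theta}$.

For a set $\Theta$ of parameters, $\Lambda_\Theta$ is the set of all $\lambda_{\sigma,\theta}$ with $\theta\in\Theta$ and $\sigma$ arbitrary.

### 2.3 Online Mechanisms and Causal Transport

An *online mechanism* $A$ outputs at each time $t$ a value $Y_t\in\mathcal Y$ that depends only on $X_1,\dots,X_t$ and on private randomness. We write $A^\#(\lambda)$ for the law of the whole output. Given a loss function $\ell:\mathcal X\times\mathcal Y\to[0,1]$, the *long-run quality loss* is

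$$\mathrm{Loss}(A,\lambda)=\limsup_{m\to\infty}\frac1m\sum_{t\le m}\mathbb E\,\ell(X_t,Y_t).$$

The *Hamming loss* is $\ell(x,y)=\mathbf 1[x\ne y]$.

For an online mechanism $K$ with a finite horizon $L$, we write $pK$ for its output law on input law $p$, and extend this linearly to signed $p$. The following is a form of causal optimal transport [5].

**Definition 1 (Causal transport cost).** For $p\in\mathbb D(\mathcal X^L)$ and $q\in\mathbb D(\mathcal Y^L)$, let $W(p,q)$ be the minimum of $\frac1L\sum_{t\le L}\mathbb E\,\ell(X_t,Y_t)$ over online $K$ with $pK=q$. For laws of infinite sequences, let $\overline W(\lambda,\mu)=\limsup_L W(\lambda^L,\mu^L)$.

The minimum exists, because it is the value of a feasible, bounded linear program.

## 3 Privacy Notions for Infinite Traces

In this section we apply the definition of [1] to whole traces and set up the benchmark for utility.

### 3.1 Lifetime Distribution Privacy

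**Definition 2 (Lifetime DistP).** An online mechanism $A$ provides *lifetime $(\varepsilon,\delta)$-DistP w.r.t.* a set $\Lambda$ of sources if for all $\lambda,\lambda'\in\Lambda$ and all measurable $\mathcal E\subseteq\mathcal Y^{\mathbb N}$,

$$A^\#(\lambda)[\mathcal E]\le e^{\varepsilon}A^\#(\lambda')[\mathcal E]+\delta .$$

The inequality passes to mixtures of sources. It therefore simultaneously protects all attributes that affect the trace only through the choice of $\lambda\in\Lambda$, whatever the attacker's prior over $\Lambda$.

### 3.2 Informed Mechanisms

Our benchmark is told the true source, as in the coupling mechanism [2] and profile-based privacy [3].

**Definition 3 (Informed mechanism).** An *informed mechanism* is a family $(A_\lambda)_{\lambda\in\Lambda}$ of online mechanisms. It provides lifetime $(\varepsilon,\delta)$-DistP if the laws $A_\lambda^\#(\lambda)$ satisfy the inequality of Definition 2.

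Under $(0,0)$-DistP, all these laws equal a single *target* $\mu$, and by Definition 1,

$$\mathrm{Loss}(A_\lambda,\lambda)\ge\overline W(\lambda,\mu).\tag{1}$$

### 3.3 Regular Parameters

Our mechanism starts serving the user once the data certify that the source mixes. The following condition ensures that this happens. It is needed only for utility.

**Definition 4 (Regularity).** A parameter $\theta\in\Theta$ is *regular in* $\Theta$ if it is primitive, and every $\theta'\in\Theta$ that satisfies $\lambda_{\sigma,\theta'}=\lambda_\theta$ for some $\sigma$ is also primitive.

**Proposition 1.**

1. If all elements of $\Theta$ are primitive, then all are regular.
2. If $\Theta$ is the set of all Markov chains on $\mathcal X$, then every irreducible aperiodic chain is regular.
3. If $\Theta$ is the set of all parameters with $S$ states, then Lebesgue-almost every $\theta$ is regular.

## 4 Distribution Obfuscation by Secret Dummy Distributions

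In this section we fix a closed set $\Theta$ and an arbitrary target $\mu\in\mathbb D(\mathcal Y^{\mathbb N})$, and attain the bound (1) without knowing the source.

### 4.1 Masking Mechanism

Time is divided into epochs $j=j_0,j_0+1,\dots$. Epoch $j$ has $n$ *training frames* followed by $N$ *service frames*. Each frame is a *gap* of $G$ steps followed by a *block* of $L$ steps. We set

$$G=j^2,\quad L=j^3,\quad n=8^j,\quad N=j8^j,$$

$$\gamma=L^{-2},\quad\zeta=2^{-j},\quad\psi=16^{-j},\quad\kappa=2^{j/2}.$$

All objects below depend on $j$. We write $\mathrm{poly}(j)$ for a quantity bounded by a polynomial in $j$ that depends only on $S$ and $|\mathcal X|$.

Let $\mathcal P$ be the set of all block laws $\lambda^L_{\sigma,\theta}$, where $\theta$ ranges over all parameters with $S$ states. Let $D=S+S^2+S|\mathcal X|$.

**Lemma 1 (Few parameters).**

(a) For every $m$, there are at most $(m+1)^D$ laws on $\mathcal X^m$ whose convex hull contains all $\lambda^m_{\sigma,\theta}$.

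(b) For every $\alpha\in(0,1)$, there is a set $\mathcal N_\alpha\subseteq\mathcal P$ of size at most $(2DL/\alpha+2)^D$ such that each $p\in\mathcal P$ has a *rounding* $c\in\mathcal N_\alpha$ with $c\ge(1-\alpha)p$. In particular, $\|c-p\|\le2\alpha$.

**Estimation.** Let $\phi_1,\dots,\phi_{d_0}$ be the functions given by Fact 1 for the span of $\mathcal P$. By Lemma 1(a), $d_0=\mathrm{poly}(j)$. From the training blocks $B_1,\dots,B_n$ we form the confidence set

$$C=\Big\{(\sigma',\theta'):\ \theta'\in\Theta,\ \ \Big|\langle\phi_i,\lambda^L_{\sigma',\theta'}\rangle-\tfrac1n\textstyle\sum_k\phi_i(B_k)\Big|\le\zeta\ \text{ for all } i\Big\}.$$

Call $\theta=(T,E)$ *fast* if it is primitive and $T^G(s,\cdot)\approx_\psi\pi_\theta$ for every state $s$. If $C$ is nonempty and all its parameters are fast, we pick an element of $C$ and let $\hat p\in\mathcal N_\zeta$ be a rounding of its block law. Otherwise we let $\hat p=\bot$.

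**Transport.** For each $c\in\mathcal N_\gamma$, fix an online $K_c$ that attains $W(c,\mu^L)$. The estimate $\hat p$ determines a block mechanism $\hat K$ as follows.

- If $\hat p=\bot$, then $\hat K$ outputs a sample of $\mu^L$.
- Otherwise, fix a rounding $c\in\mathcal N_\gamma$ of $\hat p$. With probability $1-\gamma$, $\hat K$ runs $K_c$ on the true block. With probability $\gamma$, it runs $K_c$ on a synthetic block drawn from $(c-(1-\gamma)\hat p)/\gamma$.

In the second case, every $p\in\mathcal P$ satisfies

$$p\hat K=\mu^L+(1-\gamma)(p-\hat p)K_c.\tag{2}$$

The two levels of rounding serve different purposes. The error in (2) is as small as that of the fine estimate $\hat p$, yet only $\mathrm{poly}(j)$ mechanisms $K_c$ ever occur.

**Dummies.** Let $V$ be the span of all $(p-p')K_c$ with $p,p'\in\mathcal P$ and $c\in\mathcal N_\gamma$. (If this span is zero, take any line of zero-sum vectors.) The space $V$ does not depend on the data, its vectors have sum zero, and $d=\dim V\le d_0|\mathcal N_\gamma|=\mathrm{poly}(j)$.

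Let $v_1,\dots,v_d$ be its basis from Fact 1. For $\xi\in[-1,1]^d$ we define

$$\nu_\xi=\frac1d\sum_{i=1}^d\big(|v_i|+\xi_iv_i\big)\in\mathbb D(\mathcal Y^L),$$

where $|v_i|$ is taken entrywise. This is the mixture of the $2d$ fixed laws $|v_i|\pm v_i$ with weights $(1\pm\xi_i)/(2d)$.

**Algorithm 1 (Masking mechanism, epoch $j$).**

1. Output a fixed symbol $y_0$ throughout the training frames and all gaps.
2. After training, compute $\hat p$. Independently draw a secret $\xi\in[-1,1]^d$ with density $f(\xi)\propto e^{-\kappa\|\xi\|}$.
3. With probability $\gamma$, *fall back*: draw all $N$ service outputs jointly from the public law $F$ of Lemma 2, and skip Step 4.
4. Independently for each service block, output a dummy block drawn from $\nu_\xi$ with probability $\gamma$, and apply $\hat K$ otherwise.

The fallback absorbs rare failures, which is how we obtain $\delta=0$.

**Lemma 2 (Fallback law).** There are $F\in\mathbb D((\mathcal Y^L)^N)$ and $J\le e^{\mathrm{poly}(j)}$ with the following property. For every $S$-state source feeding the service frames, and all fixed $\hat p$ and $\xi$, the output law of Step 4 is at most $JF$.

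### 4.2 Privacy and Quality Loss of the Masking Mechanism

**Theorem 1 (Lifetime DistP at the informed cost).** Let $\Theta$ be any closed set of parameters with $S$ states, $\mu\in\mathbb D(\mathcal Y^{\mathbb N})$, and $\varepsilon>0$. For some $j_0$ depending only on $\varepsilon$, $S$ and $|\mathcal X|$, the masking mechanism $A$ has the following properties.

1. There is a law $R$ such that $A^\#(\lambda)\approx_{\varepsilon/2}R$ for all $\lambda\in\Lambda_\Theta$. Hence $A$ provides lifetime $(\varepsilon,0)$-DistP w.r.t. $\Lambda_\Theta$.
2. For every $\theta$ regular in $\Theta$ and every $\sigma$,
$$\mathrm{Loss}(A,\lambda_{\sigma,\theta})\le\overline W(\lambda_\theta,\mu).$$

By (1), every perfectly private informed mechanism is thus matched on all regular sources $\lambda_\theta$ by a single mechanism that is told nothing about $\theta$ beyond $\theta\in\Theta$. The bound on the loss does not depend on $\varepsilon$.

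The set $\Theta$ may contain all parameters. Privacy then also covers periodic, reducible and arbitrarily slow sources. In particular, the output does not reveal whether the mixing test has succeeded.

### 4.3 Application to Dummy Locations in LBSs

Suppose that each query is a tuple of $k+1$ locations, as in [1]. Let $\mathcal Y=\mathcal X^{k+1}$, and let $\ell(x,y)$ indicate that $x$ does not occur in $y$.

**Corollary 1.** For every closed $\Theta$ and every $\varepsilon>0$, there is an online mechanism with lifetime $(\varepsilon,0)$-DistP w.r.t. $\Lambda_\Theta$ and the following property. Suppose that $\theta$ is regular, and that under $\lambda_\theta$ every location has conditional probability at most $\beta$ given the past. Then the long-run expected fraction of tuples that miss the true location is at most $e^{-(k+1)/(\beta|\mathcal X|)}$.

Thus tuples of size $\lceil\beta|\mathcal X|\ln(1/\alpha)\rceil$ give a miss rate of at most $\alpha$, for any lifetime budget $\varepsilon>0$. By comparison, the number of dummies in the guarantee of [1] grows without bound as $\varepsilon\to0$, already for one query.

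## 5 The Optimal Tradeoff for Every Privacy Budget

An informed mechanism with a positive budget can reduce its loss by using different output laws for different sources. In this section we show that this gain is also available without knowing the source.

**Theorem 2 (Knowing the source does not improve the tradeoff).** Let $\Theta$ be a closed set of parameters whose transition matrices have only positive entries. Let $\varepsilon>0$ and $\delta\in[0,1]$, and let $(A_\lambda)$ be an informed mechanism with lifetime $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda_\Theta$. Then for every $\tau>0$, there is an online mechanism $A$ with lifetime $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda_\Theta$ such that

$$\mathrm{Loss}(A,\lambda_{\sigma,\theta})\le\mathrm{Loss}(A_{\lambda_\theta},\lambda_\theta)+\tau\qquad\text{for all }\theta\in\Theta\text{ and all }\sigma.$$

The privacy parameters are unchanged, and $A_\lambda$ need not depend continuously on $\lambda$. Conversely, every online mechanism is a constant informed family. Hence the optimal worst-case loss over the sources $\lambda_\theta$ is the same in both models whenever $\varepsilon>0$.

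## 6 Limits of Lifetime Distribution Privacy

In this section we show that two hypotheses of Theorems 1 and 2 cannot be dropped.

### 6.1 Perfect Privacy

**Theorem 3 (Perfect privacy leaves no utility).** Let $\Lambda$ contain all Markov chains on $\mathcal X$, with all initial states, whose transition matrices lie in some nonempty relatively open set of stochastic matrices. Suppose that an online mechanism provides lifetime $(0,0)$-DistP w.r.t. $\Lambda$. Then $(Y_1,\dots,Y_t)$ is independent of $X_t$, for every $t$ and every Markov chain on $\mathcal X$.

**Example 1 (A jump at $\varepsilon=0$).** Consider the Hamming loss and the binary chains with transition probabilities in $[\frac12-\alpha,\frac12+\alpha]$, where $0<\alpha<\frac12$. An informed mechanism can turn each symbol into a fresh fair bit with long-run loss at most $\alpha$. By Theorem 1, a worst-case loss of at most $\alpha$ is attainable without knowing the chain, for every $\varepsilon>0$. By Theorem 3, the optimal worst-case loss at $\varepsilon=0$ is $\frac12$.

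### 6.2 Unboundedly Many States

**Theorem 4 (The size bound is necessary).** Let $\mathcal X=\mathcal Y=\{\pm1\}$ with the Hamming loss, and let $0<\alpha<\frac12$. Let $\Lambda$ consist of all $\lambda_\theta$ with any finite number of states, a positive transition matrix, and emission probabilities in $[\frac12-\alpha,\frac12+\alpha]$. Then for every $\varepsilon\ge0$, every online mechanism with lifetime $(\varepsilon,\delta)$-DistP w.r.t. $\Lambda$ has loss at least $(1-\delta)/2$ on the fair-coin source.

The bound is attained by releasing the whole trace with probability $\delta$ and pure noise otherwise. In contrast, an informed mechanism for this class has perfect privacy and loss at most $\alpha$, as in Example 1.

## 7 Related Work

**Distribution privacy.** The closest works are [1], its sequel [2], and profile-based privacy [3], all of which analyze single releases and their composition. These notions are related to Pufferfish privacy [14], whose composition is studied by Bai et al. [15]. Diaz et al. [21] study mechanisms designed from an estimated distribution. Deng and Vidyashankar [16] protect the law of a Markov process in total variation when a summary statistic is released. To our knowledge, no previous work gives a finite DistP bound for an infinite trace of an unknown Markov or hidden Markov source at the informed loss.

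**Privacy of long traces.** Nageswaran and Narayan [17] bound how well a distribution can be estimated from independently randomized responses. Li and Oechtering [18] control the error exponent of an attacker's test. Yu et al. [19] formulate parameter privacy over a finite horizon as a control problem. Ye et al. [20] hide the initial state of a known chain.

The closest antecedent of our secret $\xi$ is due to Takbiri et al. [4]. They give each user a secret random noise level, which protects arbitrarily long i.i.d. traces in a large anonymized population. They also observe that their scheme fails for Markov chains, where the attacker can solve for both the noise level and the chain. Our dummies avoid this by randomizing every direction in which the output law can move.

**Techniques.** The mixing test follows the idea of propose-test-release [7]. Removing $\delta$ by mixing in a fixed law is a known device, developed in [8]. Proposition 1 uses the classical rank argument for functions of Markov chains [11]. Theorem 2 uses filter forgetting [12] and a coupling in the style of [13]. Theorem 3 is a Basu-type consequence of the completeness of transition counts, due to Denny and Wright [9]; we include a direct proof. Theorem 4 is a fingerprinting argument in the spirit of [10].

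## 8 Conclusion

A local mechanism can hide an unknown hidden Markov source over an infinite horizon, with an arbitrarily small pure DistP budget and no delay. On regular sources, it pays nothing in long-run quality for not knowing the source. This becomes impossible at $\varepsilon=0$, or without a bound on the size of the source.

We do not know whether regularity in Theorem 1 can be weakened to primitivity. Our mechanism also has a long start-up phase and solves large linear programs, and we leave efficient constructions and optimal convergence rates open.

## Appendix A. Proofs of Technical Results

### A.1 Regular Parameters

*Proof of Proposition 1.* The first claim is immediate. For the second, the stationary law of an irreducible chain gives positive probability to every state, so $\lambda_\theta$ determines the transition matrix.

For the third, fix distinct $a,b\in\mathcal X$ and consider the words $u_i=ab^{i-1}$ and $w_k=b^{S-k}a$ for $1\le i,k\le S$. Define matrices of prefix probabilities by

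$$\mathbf H_{ik}=\lambda_\theta[u_iw_k],\qquad\mathbf H'_{ik}=\sum_{x\in\mathcal X}\lambda_\theta[u_ixw_k].$$

These are defined, and rational in $\theta$, whenever $T$ is irreducible. For the deterministic $S$-cycle that emits $a$ in one state and $b$ in the others, $\mathbf H=I/S$. Hence almost every $\theta$ is primitive and has $\det\mathbf H\ne0$. Fix such a $\theta$.

Suppose that $\lambda_{\sigma,\theta'}=\lambda_\theta$, with $\theta'=(T',E')$. In this representation, let

$$\mathbf F_{is}=\Pr[X_{\le i}=u_i,\ H_{i+1}=s],\qquad\mathbf B_{sk}=\Pr[X\text{ begins with }w_k\mid H_1=s].$$

Then $\mathbf H=\mathbf F\mathbf B$ and $\mathbf H'=\mathbf FT'\mathbf B$. So $\mathbf F$ is invertible and $T'$ is similar to $\mathbf H'\mathbf H^{-1}$. The same holds for $T$, so $T'$ is similar to $T$.

Therefore $T'^m$ converges to a stochastic matrix of rank one, whose rows all equal a stationary law $\pi'$ of $T'$. Since $\lambda_\theta$ is stationary, $\lambda_\theta=\lambda_{\sigma T'^m,\theta'}$ for all $m$, and so $\lambda_\theta=\lambda_{\pi',\theta'}$. Repeat the factorization with $\sigma=\pi'$. Now $\mathbf F_{is}\le\pi'[s]$ and $\mathbf F$ is invertible, so $\pi'>0$. Hence $T'^m$ is positive for large $m$. ∎

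### A.2 Auxiliary Lemmas

*Proof of Lemma 1.* (a) Condition on the initial hidden state and on the number of transitions and emissions of each kind. This statistic takes at most $(m+1)^D$ values. All joint paths with the same value are equally likely, so the conditional laws do not depend on $(\sigma,\theta)$.

(b) Let $m=\lceil2DL/\alpha\rceil$. Replace each probability vector $w$ among $\sigma$ and the rows of $T$ and $E$ by the normalization of $(\lceil mw_i\rceil)_i$. There are at most $(m+1)^D$ outcomes. Each new entry is at least $mw_i/(m+D)\ge(1-D/m)w_i$. The probability of a joint path is a product of $2L$ entries, so the new block law $c$ satisfies $c\ge(1-2LD/m)p\ge(1-\alpha)p$. ∎

*Proof of Lemma 2.* Let $m=N(G+L)$. By Lemma 1(a), the input to the service frames is a mixture of at most $(m+1)^D$ fixed laws.

Draw a dummy for each of the $N$ blocks, whether or not it is used. Given how often each of the $2d$ components of $\nu_\xi$ is selected, the law of this dummy sequence does not depend on $\xi$. Hence every output law of Step 4 is a mixture from one fixed list of

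$$J\le(m+1)^D(N+1)^{2d}(|\mathcal N_\zeta|+1)=e^{\mathrm{poly}(j)}$$

laws. Let $F$ be the average of this list. ∎

Next, let $P,Q$ be laws of sequences of the same finite length. For every $t$ and any version of the conditional laws,

$$\sum_{|u|=t-1}P[u]\,\|P(\cdot|u)-Q(\cdot|u)\|\le2\|P-Q\|.\tag{3}$$

This follows by summing $|P[uy]-P[u]Q(y|u)|\le|P[uy]-Q[uy]|+|Q[u]-P[u]|\,Q(y|u)$ over $u$ and $y$.

For laws $P,Q$ of finite or infinite sequences, the *sequential coupling from $P$ to $Q$* is the following online mechanism. On input $Z_t$, it draws $Z'_t$ according to a maximal coupling of $P(\cdot|Z_{<t})$ and $Q(\cdot|Z'_{<t})$. If $Z\sim P$, then $Z'\sim Q$.

**Lemma 3.** For all $p,p'\in\mathbb D(\mathcal X^L)$ and $q\in\mathbb D(\mathcal Y^L)$, we have $W(p',q)\le W(p,q)+(L+1)\|p-p'\|$.

*Proof.* Let $K$ attain $W(p,q)$. On input $p'$, its loss is at most $W(p,q)+\|p-p'\|$, and its output law $q'$ satisfies $\|q'-q\|\le\|p-p'\|$. Follow $K$ by the sequential coupling from $q'$ to $q$. By (3), the first altered symbol occurs at any given time with probability at most $\|q'-q\|$. So the coupling adds at most $L\|p-p'\|$ to the loss. ∎

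### A.3 Privacy of the Masking Mechanism

For $z\in\mathbb R^d$, put

$$q_z=(1-\gamma)\mu^L+\frac\gamma d\sum_i\big(|v_i|+z_iv_i\big),\qquad M_z=\int f(\xi)\,q_{\xi+z}^{\otimes N}\,d\xi .$$

When $\hat p=\bot$, the output law of Step 4 given $\xi$ is $q_\xi^{\otimes N}$. Hence $q_\xi^{\otimes N}\le JF$ and $M_0\le JF$.

**Lemma 4 (Masking).** Let $a\in\mathbb R^d$ with $\|a\|\le\frac12$. Suppose that for every $\xi\in[-1,1]^d$, $q_{\xi+a}$ is a distribution with $q_{\xi+a}^{\otimes N}\le2JF$. Then

$$M_a\le e^{\kappa\|a\|}M_0+2de^{-\kappa/2}JF,$$

and the same holds with $M_a$ and $M_0$ exchanged.

*Proof.* Split the integral defining $M_a$ according to whether $\max_i|\xi_i|\le\frac12$. On this region, $\xi\pm a\in[-1,1]^d$ and $f(\xi)\le e^{\kappa\|a\|}f(\xi\pm a)$. The substitution $\xi\mapsto\xi+a$ bounds this part by $e^{\kappa\|a\|}M_0$.

The complementary region has probability at most $de^{-\kappa/2}$, and the product laws there are at most $2JF$. For the reverse inequality, split $M_0$ in the same way and substitute $\xi\mapsto\xi-a$. ∎

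*Proof of Theorem 1(1).* Fix a source with parameter $\theta\in\Theta$ and an epoch $j$. Condition on everything before the epoch and on the hidden state at its first step. In this proof, "large $j$" refers to a threshold that depends only on $S$ and $|\mathcal X|$.

*Training.* Let $s_k$ be the hidden state at the first step of training frame $k$, and let $\bar\sigma=\frac1n\sum_kT^G(s_k,\cdot)$. Given $s_k$ and the past, $B_k$ has law $\lambda^L_{T^G(s_k,\cdot),\theta}$. Block laws are linear in the initial law, so

$$\frac1n\sum_k\phi_i(B_k)-\langle\phi_i,\lambda^L_{\bar\sigma,\theta}\rangle$$

is an average of martingale differences, each with conditional range of length at most $2$. Call the training *good* if $(\bar\sigma,\theta)\in C$. By the Azuma–Hoeffding inequality,

$$\Pr[\text{not good}]\le2d_0e^{-n\zeta^2/2}=2d_0e^{-2^{j-1}}.\tag{4}$$

This bound uses no mixing assumption.

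Suppose that the training is good and $\theta$ is fast, and put $p=\lambda_\theta^L$. Then $\bar\sigma\approx_\psi\pi_\theta$, so $\|\lambda^L_{\bar\sigma,\theta}-p\|\le2\psi$. By Fact 1, every $(\sigma',\theta')\in C$ satisfies

$$\|\lambda^L_{\sigma',\theta'}-p\|\le2d_0\zeta+2\psi.\tag{5}$$

If moreover $\hat p\ne\bot$, it follows that $\|p-\hat p\|\le\mathrm{poly}(j)2^{-j}$.

*Service.* Condition also on the hidden and observed training data, and on the hidden state at the start of service. Let $Q$ be the output law of Step 4, averaged over $\xi$. Put $\varepsilon_j=2^{-j/3}$. We claim that for large $j$,

$$Q\le e^{\varepsilon_j}M_0+bJF\qquad\text{and}\qquad M_0\le e^{\varepsilon_j}Q+bJF,\tag{6}$$

where $b=4de^{-\kappa/2}$ if the training is good, and $b=1$ otherwise.

The case $b=1$ follows from Lemma 2. If $\hat p=\bot$, then $Q=M_0$. In the remaining case the training is good and $\hat p\ne\bot$, so $\theta$ is fast. Given the past, each service block then has a law $\approx_\psi p$. Hence the $N$ blocks have a joint law $\approx_{N\psi}p^{\otimes N}$.

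By (2), for fixed $\xi$, Step 4 maps a block with law $p$ to a block with law

$$q_\xi+(1-\gamma)^2(p-\hat p)K_c=q_{\xi+a}.$$

Here $a$ is $d/\gamma$ times the coordinate vector of $(1-\gamma)^2(p-\hat p)K_c\in V$. It does not depend on $\xi$, and by Fact 1,

$$\|a\|\le d^2\gamma^{-1}\|p-\hat p\|\le\mathrm{poly}(j)2^{-j}.$$

The actual output law given $\xi$ is therefore $\approx_{N\psi}q_{\xi+a}^{\otimes N}$, where $N\psi=j2^{-j}$. This gives $Q\approx_{N\psi}M_a$. By Lemma 2, it also gives $q_{\xi+a}^{\otimes N}\le2JF$. For large $j$, we have $\|a\|\le\frac12$ and

$$N\psi+\kappa\|a\|\le\mathrm{poly}(j)2^{-j/2}\le\varepsilon_j.$$

Lemma 4 now yields (6).

*Fallback.* Let $\bar Q$ be the average of $Q$ over the training data and the state at the start of service. By (4), the inequalities (6) hold for $\bar Q$ with

$$\bar b=4de^{-\kappa/2}+2d_0e^{-2^{j-1}}.$$

Since $\kappa=2^{j/2}$ and $J\le e^{\mathrm{poly}(j)}$, we have $\bar bJ\le\gamma\varepsilon_j$ for large $j$. Put $R_j=(1-\gamma)M_0+\gamma F$. Then the law of the service outputs of the epoch satisfies

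$$(1-\gamma)\bar Q+\gamma F\le e^{\varepsilon_j}(1-\gamma)M_0+(1+\varepsilon_j)\gamma F\le e^{\varepsilon_j}R_j.$$

The reverse inequality follows by exchanging $\bar Q$ and $M_0$.

*All epochs.* We have shown that, given any past, the service outputs of epoch $j$ have a law $\approx_{\varepsilon_j}R_j$. Let $R$ be the product of the laws $R_j$, with $y_0$ at all other positions. Choose $j_0$ above the thresholds used so far and with $\sum_{j\ge j_0}\varepsilon_j\le\varepsilon/2$. By the chain rule, $A^\#(\lambda)\approx_{\varepsilon/2}R$ on all events that depend on finitely many outputs. By the monotone class theorem, this extends to all measurable events. ∎

### A.4 Quality Loss of the Masking Mechanism

*Proof of Theorem 1(2).* Let $\theta$ be regular and $p=\lambda_\theta^L$. We first claim that for all sufficiently large $j$, every $\theta'\in\Theta$ that satisfies (5) for some $\sigma'$ is fast.

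Otherwise there are counterexamples $(\sigma_j,\theta_j)$ for infinitely many $j$. Since $\Theta$ is compact, a subsequence converges to some $(\sigma',\theta')$ with $\theta'\in\Theta$. By (5), all finite marginals of $\lambda_{\sigma',\theta'}$ and $\lambda_\theta$ agree, so $\theta'$ is primitive by regularity.

Hence there are $r$ and $\omega>0$ such that, eventually along the subsequence, all entries of $T_j^r$ are at least $\omega$. Then $\pi_{\theta_j}\ge\omega$, and Doeblin's bound gives

$$\|T_j^G(s,\cdot)-\pi_{\theta_j}\|\le2(1-\omega)^{\lfloor j^2/r\rfloor}=o(16^{-j}).$$

So $\theta_j$ is eventually fast, a contradiction.

The claim applies in particular to $\theta$ itself. Thus for large $j$, good training implies (5), hence $\hat p\ne\bot$ and

$$\|p-c\|\le\|p-\hat p\|+2\gamma\le3\gamma.$$

Each service block has a conditional law within $2\psi$ of $p$. With probability at least $1-3\gamma$, independently of its content, it is processed by $K_c$. Therefore its expected loss per symbol is at most

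$$W(c,\mu^L)+6\gamma+2\psi\le W(p,\mu^L)+3(L+1)\gamma+6\gamma+2\psi,$$

by Lemma 3. Since $\gamma=L^{-2}$, this is $W(\lambda_\theta^L,\mu^L)+o(1)$. By (4), the same bound holds without conditioning on good training.

Up to any time in epoch $j>j_0$, training has taken $O(j^38^j)$ steps, whereas epoch $j-1$ alone has $\Omega(j^48^j)$ steps. Gaps occupy less than a fraction $1/j$ of each frame of epoch $j$, and one unfinished frame is negligible. So complete service blocks fill a fraction $1-o(1)$ of the time. The loss is thus at most $\limsup_LW(\lambda_\theta^L,\mu^L)=\overline W(\lambda_\theta,\mu)$. ∎

*Proof of Corollary 1.* Let $\mu$ be the law of independent uniform tuples. Let $X$ have a law $p\le\beta$, and let $Y$ be a uniform tuple. By the max-flow min-cut theorem, the least value of $\Pr[X\text{ does not occur in }Y]$ over all couplings is

$$\max_{U\subseteq\mathcal X}\big(p[U]-\Pr[Y\text{ meets }U]\big)\le\max_{0\le u\le|\mathcal X|}\Big(\min(1,\beta u)-1+(1-u/|\mathcal X|)^{k+1}\Big).$$

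The last function vanishes at $0$, is convex up to $1/\beta$, and decreases afterwards. Its maximum is therefore at most $e^{-(k+1)/(\beta|\mathcal X|)}$.

Apply such a coupling at each time to $p=\lambda_\theta(\cdot|X_{<t})$. This is an online mechanism with output law $\mu$, so $\overline W(\lambda_\theta,\mu)\le e^{-(k+1)/(\beta|\mathcal X|)}$. The claim follows from Theorem 1. ∎

### A.5 The Optimal Tradeoff

In this subsection $\Theta$ is as in Theorem 2. By compactness, there is $\rho\in(0,1)$ such that all transition probabilities are at least $1-\rho$. Every $\theta\in\Theta$ is regular.

For a word $z$, let $g_\theta(z)\in\mathbb D\mathcal X$ be the law of the next symbol under $\lambda_\theta$ given the prefix $z$. A symbol that no state can emit is treated as a missing observation, so $g_\theta(z)$ is always defined. If $z$ and $z'$ end in the same $k\ge0$ symbols, then

$$\|g_\theta(z)-g_\theta(z')\|\le2\rho^{k+1}.\tag{7}$$

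To see this, use stationarity to place the common symbols at times $1,\dots,k$. Let $h_i(s)$ be the probability of the common symbols from time $i$ on, given $H_i=s$, with $h_{k+1}=1$. Given the observations, $H_0,\dots,H_{k+1}$ is a Markov chain with transition probabilities

$$\frac{T(s,s')h_i(s')}{\sum_{s''}T(s,s'')h_i(s'')}\ge(1-\rho)\frac{h_i(s')}{\sum_{s''}h_i(s'')}.$$

These $k+1$ transitions are the same for $z$ and $z'$, and each contracts the $\ell_1$ distance between distributions by the factor $\rho$. This proves (7).

For any source $P$, define

$$\Delta_t=\|P(\cdot|Z_{<t})-g_\theta(Z_{<t})\|,\qquad\Delta_\theta(P)=\limsup_m\frac1m\sum_{t\le m}\mathbb E_{Z\sim P}\,\Delta_t .$$

Let $w_k=\prod_{i>k}(1-\rho^i)>0$ and $C_0=1/w_0$.

**Lemma 5.** On input $P$, the sequential coupling from $P$ to $\lambda_\theta$ has Hamming loss at most $C_0\Delta_\theta(P)$.

*Proof.* Let $k_t$ be the length of the longest common suffix of $Z_{\le t}$ and $Z'_{\le t}$, and write $k=k_{t-1}$. By (7), the conditional probability $e_t$ of $Z_t\ne Z'_t$ given the past is at most $\Delta_t+\rho^{k+1}$. Since $w_k=(1-\rho^{k+1})w_{k+1}$ and $w_{k+1}\le1$,

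$$\mathbb E[w_{k_t}\mid\text{past}]=e_tw_0+(1-e_t)w_{k+1}\ge e_tw_0+w_{k_{t-1}}-\Delta_t .$$

Taking expectations and summing gives $w_0\sum_{t\le m}\mathbb Ee_t\le1+\sum_{t\le m}\mathbb E\Delta_t$. ∎

The next lemma disguises an unknown source as a prescribed one.

**Lemma 6 (Simulation).** For every $\theta'\in\Theta$ and $\eta>0$, there is an online mechanism $\mathsf{Sim}_{\theta'}$ with outputs in $\mathcal X$ such that on every input $\lambda_{\sigma,\theta}\in\Lambda_\Theta$:

- its output law is $\approx_\eta\lambda_{\theta'}$;
- its Hamming loss is at most $C_0\big(4\rho^r+2\|\lambda_\theta^r-\lambda_{\theta'}^r\|\big)$ for every $r\ge1$.

*Proof.* Take $A$ and $R$ from Theorem 1, with the Hamming loss, $\mu=\lambda_{\theta'}$ and $\varepsilon=2\eta$. Let $\mathsf{Sim}_{\theta'}$ be $A$ followed by the sequential coupling from $R$ to $\lambda_{\theta'}$. The first claim follows by post-processing.

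We next show that $\Delta_{\theta'}(R)=0$. The law $R$ is the output law of Algorithm 1 when $\hat p$ is always $\bot$. By convexity, $\mathbb E\Delta_t$ can only increase if we also condition the law of the next symbol on $\xi$ and on the fallback coin of the current epoch.

Given these, and in the absence of a fallback, a service block is independent of the earlier outputs and has law $q_\xi$, with $\|q_\xi-\mu^L\|\le2\gamma$. Consider its $i$-th position, and let $u$ consist of its first $i-1$ symbols. By (3) and (7),

$$\mathbb E\|q_\xi(\cdot|u)-g_{\theta'}(u)\|\le4\gamma,\qquad\|g_{\theta'}(u)-g_{\theta'}(Z_{<t})\|\le2\rho^i.$$

The average of these bounds over $i\le L$ tends to zero. So do the fallback probability and the fraction of time outside service blocks. Hence $\Delta_{\theta'}(R)=0$.

By Lemma 5, the second stage has Hamming loss zero on input $R$. Since $A^\#(\lambda_{\sigma,\theta})\le e^\eta R$, it also has loss zero on its actual input.

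By Theorem 1 and Lemma 5, the first stage has loss at most $\overline W(\lambda_\theta,\lambda_{\theta'})\le C_0\Delta_{\theta'}(\lambda_\theta)$. For $X\sim\lambda_\theta$ and $t\ge r$, let $u$ consist of the last $r-1$ symbols of $X_{<t}$. By (7), stationarity and (3),

$$\mathbb E\|g_\theta(X_{<t})-g_{\theta'}(X_{<t})\|\le4\rho^r+\mathbb E\|g_\theta(u)-g_{\theta'}(u)\|\le4\rho^r+2\|\lambda_\theta^r-\lambda_{\theta'}^r\|.$$

This proves the second claim. ∎

*Proof of Theorem 2.* It suffices to obtain an excess loss of $6\tau$ for each $\tau\in(0,1)$. Write $\mu_\theta=A^\#_{\lambda_\theta}(\lambda_\theta)$ and $\mathcal L(\theta)=\mathrm{Loss}(A_{\lambda_\theta},\lambda_\theta)$, and fix $\theta_0\in\Theta$.

*Creating slack.* Let $\tilde A_\theta$ output an independent sample of $\mu_{\theta_0}$ with probability $\tau$, and run $A_{\lambda_\theta}$ otherwise. Its output law on $\lambda_\theta$ is $\tilde\mu_\theta=(1-\tau)\mu_\theta+\tau\mu_{\theta_0}$. For all $\theta,\theta'$ and $\mathcal E$, the privacy of $(A_\lambda)$ gives

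$$\tilde\mu_\theta[\mathcal E]-e^\varepsilon\tilde\mu_{\theta'}[\mathcal E]\le(1-\tau)\delta-\tau(e^\varepsilon-1)\mu_{\theta_0}[\mathcal E],$$

$$\mu_{\theta_0}[\mathcal E]\ge e^{-\varepsilon}(\tilde\mu_\theta[\mathcal E]-\delta).$$

Define $\eta\in(0,\tau)$ by $e^{2\eta}=1+\tau(1-e^{-\varepsilon})$. Substituting the second inequality into the first yields

$$e^{2\eta}\tilde\mu_\theta[\mathcal E]\le e^\varepsilon\tilde\mu_{\theta'}[\mathcal E]+\delta.\tag{8}$$

*The mechanism.* Let $\alpha=\tau/(4C_0)$, and choose $r$ with $\rho^r\le\alpha$. Let $\hat\lambda$ be the empirical law of the windows of length $r$ among the first $n_0$ inputs. All hidden chains mix at the rate $\rho$. By Chebyshev's inequality, we can therefore choose $n_0$ so that $\|\hat\lambda-\lambda_\theta^r\|\le\alpha$ with probability at least $1-\tau$, for every source $\lambda_{\sigma,\theta}\in\Lambda_\Theta$.

The mechanism $A$ outputs $y_0$ for $n_0$ steps and then forms the set

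$$\hat\Theta=\{\theta'\in\Theta:\|\hat\lambda-\lambda_{\theta'}^r\|\le\alpha\}.$$

It picks $\hat\theta\in\hat\Theta$ with $\mathcal L(\hat\theta)\le\inf_{\hat\Theta}\mathcal L+\tau$, or $\hat\theta=\theta_0$ if the set is empty. It then feeds the remaining input to $\mathsf{Sim}_{\hat\theta}$, and the resulting sequence $Z'$ to $\tilde A_{\hat\theta}$.

*Privacy.* Given the first $n_0$ inputs, the remaining input again has a law in $\Lambda_\Theta$. By Lemma 6, the law of the remaining output is therefore $\approx_\eta$ a mixture of the laws $\tilde\mu_{\theta'}$. Inequality (8) holds between any two such mixtures, and its factor $e^{2\eta}$ absorbs the two factors $e^\eta$. Hence $A$ provides lifetime $(\varepsilon,\delta)$-DistP.

*Loss.* With probability at least $1-\tau$, we have $\theta\in\hat\Theta$. On this event, $\mathcal L(\hat\theta)\le\mathcal L(\theta)+\tau$ and $\|\lambda_\theta^r-\lambda_{\hat\theta}^r\|\le2\alpha$. We use

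$$\ell(X_t,Y_t)\le\mathbf 1[X_t\ne Z'_t]+\ell(Z'_t,Y_t).$$

By Lemma 6, the first term has long-run mean at most $8C_0\alpha=2\tau$. The law of $Z'$ is within total variation distance $\eta$ of $\lambda_{\hat\theta}$. So the second term has long-run mean at most $\mathcal L(\hat\theta)+\tau+\eta\le\mathcal L(\theta)+3\tau$. Averaging over the finitely many values of the first $n_0$ inputs gives a loss of at most $\mathcal L(\theta)+6\tau$. ∎

### A.6 Impossibility Results

*Proof of Theorem 3.* Fix $y\in\mathcal Y^t$, and let $m$ be its common probability under the sources in $\Lambda$. For $x\in\mathcal X^t$, put $h(x)=\Pr[Y_{\le t}=y\mid X_{\le t}=x]-m$. For $a,b\in\mathcal X$, define a polynomial in the entries of a matrix $M$ by

$$\Phi_{ab}(M)=\sum_{x:\,x_1=a,\ x_t=b}h(x)\prod_{i<t}M(x_i,x_{i+1}).$$

Perfect privacy says that $\sum_b\Phi_{ab}(T)=0$ on a relatively open set of stochastic matrices $T$. Being a polynomial identity, this holds for all stochastic matrices.

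Let $\mathbb F\subset\mathbb R$ be the countable field generated by the values of $h$. Choose a positive matrix $M$ whose entries are algebraically independent over $\mathbb F$. Let $\varrho$ be its Perron eigenvalue, with right eigenvector $v>0$. The matrix $T(a,b)=M(a,b)v_b/(\varrho v_a)$ is stochastic, and

$$\Phi_{ab}(T)=\Phi_{ab}(M)\,v_b/(\varrho^{t-1}v_a).$$

Hence $\sum_b\Phi_{ab}(M)v_b=0$ for every $a$.

The row vectors $w$ over the field $\mathbb F(M)$ with $wv=0$ form a proper subspace that is invariant under $w\mapsto wM$. We claim that the characteristic polynomial of $M$ is irreducible over $\mathbb F(M)$, which forces this subspace to be zero. By Gauss's lemma, monic factors would have coefficients in the polynomial ring $\mathbb F[M]$. Specialize $M$ to the companion matrix of $z^{|\mathcal X|}-u$, with $u$ an indeterminate. A nontrivial factorization would then factor $z^{|\mathcal X|}-u$ over $\mathbb F[u]$, contradicting Eisenstein's criterion.

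Thus $\Phi_{ab}(M)=0$ for all $a,b$. By algebraic independence, each $\Phi_{ab}$ is the zero polynomial. For every Markov chain, this says that $\Pr[Y_{\le t}=y,\ X_t=b]=m\Pr[X_t=b]$. ∎

*Proof of Theorem 4.* The fair-coin source $\upsilon$ belongs to $\Lambda$. Fix $m$ and $\omega>0$. For $b\in\{\pm1\}^{\mathbb Z_m}$, let $\lambda_b$ be the source whose hidden state cycles through $\mathbb Z_m$ from a uniform start, and in which state $s$ emits $b_s$ with probability $\frac12+\alpha$.

Mix its transition matrix with the uniform one and let the weight of the latter tend to zero. This shows that $\lambda_b^m$ is a limit of marginals of sources in $\Lambda$. Hence the DistP inequality holds between $\lambda_b$ and $\upsilon$ for the event

$$\mathcal E_b=\Big\{\max_{s\in\mathbb Z_m}\frac1m\sum_{t\le m}b_{s+t}Y_t\ge\alpha\omega\Big\}.$$

Now draw $b$ uniformly, and put $\chi=e^{-m\alpha^2\omega^2/2}$. Under $\upsilon$, the output is independent of $b$, so Hoeffding's inequality gives $\Pr[\mathcal E_b]\le m\chi$.

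Under $\lambda_b$ with random $b$, the input $X_{\le m}$ is uniform. So $\Gamma=\frac1m\sum_{t\le m}X_tY_t$ has the same law as under $\upsilon$. Given $X_{\le m}$ and $Y_{\le m}$, the signs $b_{H_t}$ for $t\le m$ are independent with means $2\alpha X_t$. Thus, when $\Gamma\ge\omega$, the event $\mathcal E_b$ has conditional probability at least $1-\chi$.

Averaging the DistP inequality over $b$ gives

$$\Pr_\upsilon[\Gamma\ge\omega]\le\delta+(e^\varepsilon m+1)\chi .$$

Letting $m\to\infty$ and then $\omega\to0$ shows that $\limsup_m\mathbb E_\upsilon\Gamma\le\delta$. The expected average Hamming loss up to time $m$ is $(1-\mathbb E_\upsilon\Gamma)/2$, and the claim follows. ∎
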